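\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Adaptive linear quadratic control under a stabilizing Riccati solution: a short proof with a corrected regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns discrete-time linear systems with unknown matrices, observed state and martingale difference noise, under an ergodic quadratic cost whose state weight may be indefinite. Assuming that the algebraic Riccati equation has a stabilizing solution, we give a short proof that a certainty equivalence control with diminishing excitation almost surely stabilizes the system, identifies it on the reachable subspace, and attains the cost of the Riccati feedback. Liu and Zhao recently stated these conclusions under the same assumptions. We keep their weighted least squares estimator and their form of control, but change the rule that regularizes the estimates. Some change is necessary: an example shows that their controller, as printed, misses the optimal cost with positive probability. The new rule makes the estimates converge to a model whose Riccati equation has a stabilizing solution, and all three conclusions follow from one bound on the limiting error.
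\end{abstract}

\section{Introduction}
When the matrices of a linear system are known, a stabilizing solution of the algebraic Riccati equation (ARE) supplies the feedback for the infinite-horizon linear quadratic (LQ) problem. When they are unknown, the ARE has to be solved for an estimated model. The difficulty is that the estimates may approach models for which this is impossible.

Chen and Guo \cite{CG87} treated open-loop stable systems. Guo \cite{Guo} dispensed with open-loop stability for controllable systems, by proving that weighted least squares (WLS) estimates converge under any feedback and then regularizing them at random. Duncan, Guo and Pasik-Duncan \cite{DGP} obtained the continuous-time counterpart, and Liu, Zhao, Tan and L\"u \cite{LZTL} studied it under stabilizability and detectability. The closest work to ours is that of Liu and Zhao \cite{LZ}, who state stability, partial consistency and optimality in discrete time, assuming only a stabilizing solution of the ARE. Their argument uses a measure of stabilizability, a switch to an auxiliary ARE as in \cite{LG}, eigenvalue estimates for the information matrix, and a block decomposition of the ARE.

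The proof below needs none of these four devices. We go through a dense list of perturbations of the WLS estimate, and keep the $k$th one as long as the Riccati data of the perturbed model are bounded by $k$. The search stops, so the estimates converge to a model with a stabilizing Riccati solution. The error of this single limit model is small along the entire trajectory. The rest is an analysis of one fixed matrix.

The contributions are as follows.
\begin{enumerate}
\item We prove the conclusions of Theorems 1--3 of \cite{LZ}, under the same assumptions on the system, noise and cost, for the controller with the new regularization rule. The only probabilistic results quoted are two classical martingale convergence theorems.
\item The initial estimate may be arbitrary, and the excitation may decay as $t^{-\epsilon}$ for any $\epsilon\in(0,1/2)$, compared with $(0,1/5)$ in \cite{LZ}.
\item We show that Theorem 3 of \cite{LZ} is false for the rule printed there, so the controller could not have been left as it was. This example is not used in the proofs.
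\end{enumerate}

Several ingredients are borrowed. Lemma \ref{wls} is due to Guo \cite{Guo}, following work on weighted estimation by Bercu \cite{Bercu}; we reprove it. Perturbing an estimate through the square root of its covariance matrix goes back to Lozano and Zhao \cite{Loz}, and random perturbations to \cite{Guo}. A search through a dense set that stops after finitely many switches is M{\aa}rtensson's idea \cite{Mar}. Diminishing excitation is due to Chen and Guo \cite{CG91}, and the proof of Theorem \ref{th2} is a version, for one fixed vector, of the usual excitation argument. The observation that identification on the reachable subspace suffices comes from \cite{LZTL,LZ}.

Section \ref{s2} describes the problem and the estimator. Section \ref{s3} states the results, Section \ref{s4} proves them, and Section \ref{s5} concludes. The example is in the Appendix.

\section{Problem Formulation}\label{s2}
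\subsection{LQ optimal control}
The system is
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+Dw(t),\quad t\ge0,
\end{equation}
with observed state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$ and unknown matrices $A,B,D$. The noise $\{w(t),\mathscr F_t\}$ is a martingale difference sequence in $\mathbb R^p$ such that, almost surely (a.s.),
\begin{equation}\label{noise}
\frac1T\sum_{t=1}^Tw(t)w^\T(t)\to I_p,\quad
\sup_tE[|w(t+1)|^2|\mathscr F_t]<\infty .
\end{equation}
Given a symmetric $Q$ and a positive definite $R$, the cost is
\begin{equation*}
J(u)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(x^\T(t)Qx(t)+u^\T(t)Ru(t)\big).
\end{equation*}
We write $\theta^\T=[A,B]$, $\varphi(t)=[x^\T(t),u^\T(t)]^\T$ and $N=n+m$. The Frobenius norm is $\|\cdot\|$ and the spectral radius is $\rho$. A matrix is stable if its spectral radius is below $1$.

For a model $\vartheta^\T=[F,G]$, the ARE is
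\begin{equation}\label{are}
X=Q+F^\T XF-F^\T XGH^{-1}G^\T XF,
\end{equation}
where $X$ is symmetric and $H=R+G^\T XG$ is invertible. Put
\[
K=-H^{-1}G^\T XF,\qquad \Phi=F+GK .
\]
A solution is \emph{stabilizing} if $\Phi$ is stable. Let $\Theta$ be the set of models that have such a solution.

\begin{assumption}\label{ass}
The true parameter $\theta$ belongs to $\Theta$.
\end{assumption}

The next lemma collects standard Riccati facts (cf.\ \cite{AFIJ}).

\begin{lemma}\label{ric}
1) Let $X,X'$ be stabilizing solutions for $[F,G]$ and $[F',G]$, with gains $K,K'$. Suppose that $F'=F$ on an $F$-invariant subspace $\mathcal V\supset\operatorname{Im}G$. Then $y^\T Xz=y^\T X'z$ and $Kz=K'z$ for all $y,z\in\mathcal V$. In particular, the stabilizing solution is unique.

2) The set $\Theta$ is open, and $X$, $K$ and
\[
h(\vartheta)=\|X\|+\|H^{-1}\|+\frac1{1-\rho(\Phi)}
\]
are continuous functions on it.

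3) Set $h=\infty$ outside $\Theta$. Then $\{h\le k\}$ is closed for each finite $k$.
\end{lemma}

\subsection{The WLS estimation with random regularization}
The controller uses two auxiliary sequences. The matrices $\eta_1,\eta_2,\ldots\in\mathbb R^{N\times n}$ have independent standard Gaussian entries. All we need is that a.s.\ every tail of this sequence is dense. The excitation $v(t)\in\mathbb R^m$ is a white noise: a martingale difference sequence for its own filtration that satisfies (\ref{noise}) with a positive definite $\Sigma$ in place of $I_p$.

The sequences $w,v,\eta$ are independent. Only their joint law matters, so we may take $(v,\eta)$ independent of all the $\mathscr F_t$. Let $\mathscr G_t$ be generated by $\mathscr F_{t-1}$, by $v(0),\ldots,v(t)$ and by all the $\eta_k$. Every control below is such that $u(t)$ is $\mathscr G_t$-measurable.

Starting from any deterministic $\theta(0)$ and $P(0)=I_N$, the WLS algorithm is
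\begin{align}
\theta(t+1)&=\theta(t)+a(t)P(t)\varphi(t)\notag\\
&\qquad\quad\times[x^\T(t+1)-\varphi^\T(t)\theta(t)],\label{w1}\\
P(t+1)&=P(t)-a(t)P(t)\varphi(t)\varphi^\T(t)P(t),\label{w2}
\end{align}
where
\begin{gather*}
a(t)=\frac1{\omega_t^{-1}+\varphi^\T(t)P(t)\varphi(t)},\qquad \omega_t=\frac1{\log^2r(t)},\\
r(t)=3+\sum_{s=0}^t|\varphi(s)|^2 .
\end{gather*}
The constant $3$, which is $1$ in \cite{LZ}, only ensures that $\omega_t\le1$. By the matrix inversion lemma,
\begin{equation}\label{inv}
P^{-1}(t+1)=I_N+\sum_{s=0}^t\omega_s\varphi(s)\varphi^\T(s).
\end{equation}

\begin{lemma}\label{wls}
For any control, a.s., $\theta(t)$ converges and $P^{-1/2}(t)(\theta(t)-\theta)$ is bounded.
\end{lemma}

We now define the regularization. Put $k(-1)=1$ and
\begin{align}
k(t)&=\min\big\{k\ge k(t-1):\notag\\
&\qquad\qquad h\big(\theta(t)-P^{1/2}(t)\eta_k\big)\le k\big\},\label{rule}\\
\hat\theta(t)&=\theta(t)-P^{1/2}(t)\eta_{k(t)} .\label{hat}
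\end{align}
Under Assumption \ref{ass} the minimum exists. Indeed, $P(t)$ is invertible, so infinitely many candidates lie in a neighborhood of $\theta$ on which $h$ is bounded. Thus $\hat\theta(t)\in\Theta$ for all $t$.

\begin{lemma}\label{key}
Under Assumption \ref{ass}, for any control, $\hat\theta(t)$ converges a.s.\ to a random $\theta_\infty\in\Theta$. The error $\Delta=\theta-\theta_\infty$ satisfies
\begin{equation}\label{err}
\sum_{t=0}^T|\Delta^\T\varphi(t)|^2=O(\log^2r(T))\quad a.s.
\end{equation}
\end{lemma}

\section{Main Results}\label{s3}
Fix $\epsilon\in(0,1/2)$, and put $\sigma_0=1$ and $\sigma_t=t^{-\epsilon}$ for $t\ge1$. The adaptive control is
\begin{equation}\label{ctl}
u^*(t)=L(t)x(t)+\sigma_tv(t),\qquad L(t)=K(\hat\theta(t)),
\end{equation}
with $\hat\theta(t)$ given by (\ref{w1})--(\ref{hat}).

\begin{theorem}\label{th1}{\rm (Global Stability)}
Let (\ref{noise}) and Assumption \ref{ass} hold, and apply (\ref{ctl}) to (\ref{sys}). For every initial state,
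\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^T\big(|x(t)|^2+|u^*(t)|^2\big)<\infty\quad a.s.
\]
\end{theorem}

Let $\mathcal V=\sum_{j\ge0}A^j\operatorname{Im}[B,D]$ be the subspace reachable by the input and the noise, and write $\theta_\infty^\T=[A_\infty,B_\infty]$.

\begin{theorem}\label{th2}{\rm (Consistency)}
Under the conditions of Theorem \ref{th1}, a.s., $B_\infty=B$ and $A_\infty=A$ on $\mathcal V$.
\end{theorem}

Equivalently, if $U$ is invertible and its first $\dim\mathcal V$ columns span $\mathcal V$, then $B_\infty=B$ and
\[
U^{-1}AU=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},\quad
U^{-1}A_\infty U=\begin{pmatrix}A_1&\bar A_2\\0&\bar A_3\end{pmatrix}
\]
for some random $\bar A_2,\bar A_3$. This is the form used in \cite{LZ}.

\begin{theorem}\label{th3}{\rm (Optimality)}
Under the conditions of Theorem \ref{th1},
\[
J(u^*)=\tr(D^\T X^*D)\quad a.s.,
\]
where $X^*$ is the stabilizing solution of the ARE for $\theta$.
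\end{theorem}

\begin{remark}\label{min}
As in \cite{LZ}, optimality means attaining the cost of the Riccati feedback. If $R+B^\T X^*B$ is positive definite, this cost is minimal among controls with $r(T)=O(T)$ a.s.; see Section \ref{p3}. Both provisos are needed even for known parameters. With $B=D=R=1$, a nonzero constant input does better when $(A,Q)=(0,-2)$, and the zero input does better when $(A,Q)=(2,0)$.
\end{remark}

\begin{remark}\label{adm}
In \cite{LZ} a control is called admissible if $\sum_{t\le T}|u(t)|^2=O(\sum_{t\le T}|x(t)|^2)$ a.s. We check in Section \ref{p1} that (\ref{ctl}) is admissible unless $B=0$ and $D=0$. In that case the state decays exponentially whatever the input, and the excitation itself violates the definition.
\end{remark}

The following result explains why the rule of \cite{LZ}, recalled in the Appendix, has been replaced.

\begin{proposition}\label{cex}
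There are a system with $n=2$, $m=p=1$, $Q=0$, $R=1$ and $A$ stable, an initial state, and a stabilizable initial estimate with the following property. If $w$ and $v$ consist of independent fair signs, the controller of \cite{LZ} has cost greater than $\tr(D^\T X^*D)$ with positive probability.
\end{proposition}

\section{Proofs}\label{s4}
Constants in $O(\cdot)$ may depend on the sample path. We use two classical theorems.

(RS) \cite{RS} Let $V_t,b_t,c_t\ge0$ be adapted to $\mathscr G_t$, with $E[V_{t+1}|\mathscr G_t]\le V_t-b_t+c_t$ and $\sum c_t<\infty$ a.s. Then a.s.\ $V_t$ converges and $\sum b_t<\infty$.

(C) \cite{Chow} A series of martingale differences converges a.s.\ on the event that the sum of their conditional variances is finite.

\subsection{Proofs of the lemmas}
\emph{Proof of Lemma \ref{ric}.}
1) The ARE and the definition of $K$ give
\[
X=Q+F^\T X\Phi,\qquad G^\T X\Phi=-RK .
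\]
For $y,z\in\mathcal V$ we have $Fy=\Phi'y-GK'y$, and hence
\[
y^\T Xz=y^\T Qz+(K'y)^\T RKz+(\Phi'y)^\T X\Phi z .
\]
Exchanging the two models, and $y$ with $z$, gives the same identity with $X'$ in place of $X$. Therefore
\[
y^\T(X-X')z=(\Phi'y)^\T(X-X')\Phi z .
\]
The stable matrices $\Phi,\Phi'$ preserve $\mathcal V$, so iteration shows that the left side is zero. Since $H$ and $G^\T XFz$ involve $X$ only on $\mathcal V\times\mathcal V$, we get $Kz=K'z$. Uniqueness is the case $\mathcal V=\mathbb R^n$.

2) The difference of the two sides of (\ref{are}) has derivative $E\mapsto E-\Phi^\T E\Phi$ with respect to $X$. This map on symmetric matrices is invertible because $\Phi$ is stable. Apply the implicit function theorem, the continuity of $\rho$, and uniqueness.

3) Let $\vartheta_j\to\vartheta$ with $h(\vartheta_j)\le k$. Along a subsequence, $X_j$ and $H_j^{-1}$ converge. The limit solves the ARE for $\vartheta$, with $H$ invertible and $\rho(\Phi)\le1-1/k$. Passing to the limit in $h$ gives $h(\vartheta)\le k$.\hfill$\square$

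\emph{Proof of Lemma \ref{wls}.}
Put $V_t=\|P^{-1/2}(t)(\theta-\theta(t))\|^2$. Dropping time indices, let $\varepsilon=(\theta-\theta(t))^\T\varphi$, $d=Dw$ and $g=\varepsilon+d$. Then
\begin{equation}\label{inc}
\theta(t+1)-\theta(t)=aP\varphi g^\T,
\end{equation}
and $a\varphi^\T P\varphi=1-a/\omega$ gives $(\theta-\theta(t+1))^\T\varphi=ag/\omega-d$. By (\ref{inv}),
\begin{align}
V_{t+1}&=V_t-2a\varepsilon^\T g+a^2\varphi^\T P\varphi|g|^2+\omega|ag/\omega-d|^2\notag\\
&=V_t-a|\varepsilon+d|^2+\omega|d|^2 .\label{V}
\end{align}
For $t\ge1$ it follows that
\[
E[V_{t+1}|\mathscr G_t]=V_t-a|\varepsilon|^2+(\omega-a)E[|d|^2|\mathscr G_t].
\]
Let $\delta_t=\det P^{-1}(t)$. By (\ref{inv}), $a/\omega=\delta_t/\delta_{t+1}$ and $\delta_{t+1}\le r(t)^N$. Hence
\begin{align}
&\sum_{t\ge0}(\omega_t-a(t))=\sum_{t\ge0}\frac{\delta_{t+1}-\delta_t}{\delta_{t+1}\log^2r(t)}\notag\\
&\quad\le\int_1^\infty\!\!\frac{ds}{s\max\{\log r(0),N^{-1}\log s\}^2}=\frac{2N}{\log r(0)}.\label{sum}
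\end{align}
By (RS), $V_t$ is bounded and $\sum a|\varepsilon|^2<\infty$. Taking traces in (\ref{w2}) gives $\sum a|P\varphi|^2\le N$. Thus $\sum aP\varphi\varepsilon^\T$ converges by the Cauchy--Schwarz inequality, and $\sum aP\varphi d^\T$ converges by (C), since $a\le1$. By (\ref{inc}), $\theta(t)$ converges.\hfill$\square$

\emph{Proof of Lemma \ref{key}.}
Both $\theta(t)$ and the decreasing sequence $P(t)$ converge. Let $\beta$ be a limit point of the bounded sequence $P^{-1/2}(t)(\theta(t)-\theta)$. Then $\theta(t)-P^{1/2}(t)\beta$ converges, and it tends to $\theta$ along a subsequence. So its limit is $\theta$.

Choose $\delta,M>0$ such that $h\le M$ within distance $2\delta$ of $\theta$. Choose $t_0$ such that $\theta(t)-P^{1/2}(t)\beta$ is within $\delta$ of $\theta$ for all $t\ge t_0$. By density, there is $j\ge\max\{M,k(t_0)\}$ with $\|\eta_j-\beta\|<\delta$. As $P(t)\le I$, the index $j$ passes the test in (\ref{rule}) at every $t\ge t_0$. The nondecreasing sequence $k(t)$ therefore never exceeds $j$, and is eventually constant. Hence $\hat\theta(t)$ converges, and its limit lies in the closed set $\{h\le j\}\subset\Theta$.

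By Lemma \ref{wls} and (\ref{hat}), $\|P^{-1/2}(t)(\theta-\hat\theta(t))\|^2\le C$ for some finite $C$ and all $t$. For $t>T$, (\ref{inv}) and the monotonicity of $\omega_s$ give
\[
\omega_T\sum_{s=0}^T|(\theta-\hat\theta(t))^\T\varphi(s)|^2\le C .
\]
Letting $t\to\infty$ proves (\ref{err}).\hfill$\square$

\subsection{Proof of Theorem \ref{th1}}\label{p1}
By Lemmas \ref{ric} and \ref{key}, $L(t)\to L_\infty=K(\theta_\infty)$, and $A_\infty+B_\infty L_\infty$ is stable. Write the closed loop as
\begin{align*}
x(t+1)&=(A_\infty+B_\infty L(t))x(t)+\xi(t),\\
\xi(t)&=\Delta^\T\varphi(t)+\sigma_tB_\infty v(t)+Dw(t).
\end{align*}
In a suitable norm, the matrices $A_\infty+B_\infty L(t)$ are uniform strict contractions for large $t$. Hence, by (\ref{noise}) and (\ref{err}),
\[
\sum_{t\le T}|x(t)|^2=O\Big(1+\sum_{t<T}|\xi(t)|^2\Big)=O(T+\log^2r(T)).
\]
Since $L(t)$ is bounded, $r(T)=O(T+\log^2r(T))$. This forces $r(T)=O(T)$.\hfill$\square$

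For Remark \ref{adm}, note that
\[
\sigma_tBv(t)+Dw(t)=x(t+1)-(A+BL(t))x(t).
\]
If $[B,D]\ne0$, the squared norms of the left side for $t<T$ add up to at least a positive multiple of $T^{1-2\epsilon}$, for large $T$. Thus $T^{1-2\epsilon}=O(\sum_{t\le T}|x(t)|^2)$. Summation by parts gives $\sum_{t\le T}\sigma_t^2|v(t)|^2=O(T^{1-2\epsilon})$, and admissibility follows.

\subsection{Proof of Theorem \ref{th2}}
Let $\varphi_0(t)=[x^\T(t),(L(t)x(t))^\T]^\T$, which is determined before $v(t)$ is drawn. Since $r(T)=O(T)$ and $1-\epsilon>1/2$, the series $\sum\varphi(t)w^\T(t)/t$ and $\sum\varphi_0(t)v^\T(t)/t^{1-\epsilon}$ converge by (C). Kronecker's lemma gives, a.s.,
\begin{equation}\label{mart}
\sum_{t\le T}\varphi(t)w^\T(t)=o(T),\quad
\sum_{t\le T}\varphi_0(t)v^\T(t)=o(T^{1-\epsilon}).
\end{equation}
Fix a sample path on which all the preceding statements hold, and define
\[
\mathcal N=\Big\{z\in\mathbb R^N:\sum_{t\le T}(z^\T\varphi(t))^2=O(\log^2T)\Big\}.
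\]
By (\ref{err}), $\mathcal N$ contains the columns of $\Delta$. Let $z=(y,q)\in\mathcal N$, with $y\in\mathbb R^n$ and $q\in\mathbb R^m$.

First, multiply
\[
\sigma_tq^\T v(t)=z^\T\varphi(t)-z^\T\varphi_0(t)
\]
by $v^\T(t)q$ and sum over $t\le T$. The left side is at least $(q^\T\Sigma q+o(1))T^{1-\epsilon}$. The right side is $O(T^{1/2}\log T)+o(T^{1-\epsilon})$, by Cauchy--Schwarz and (\ref{mart}). So $q=0$.

Consequently,
\begin{equation}\label{shift}
y^\T Dw(t)=z^\T\varphi(t+1)-(\theta y)^\T\varphi(t).
\end{equation}
Multiply by $w^\T(t)D^\T y$ and sum. The left side is $(|D^\T y|^2+o(1))T$, and the right side is $o(T)$ for the same two reasons. So $D^\T y=0$, and (\ref{shift}) shows that $\theta y=(A^\T y,B^\T y)$ belongs to $\mathcal N$.

Applying the same argument repeatedly, starting from $\theta y$, gives $y^\T A^j[B,D]=0$ for every $j\ge0$. Thus $\mathcal N\subset\mathcal V^\perp\times\{0\}$. The columns of $\Delta$ are the rows of $[A-A_\infty,B-B_\infty]$, which proves the theorem.\hfill$\square$

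\subsection{Proof of Theorem \ref{th3}}\label{p3}
Let $H,K,\Phi$ belong to the true model, and put $e(t)=u(t)-Kx(t)$. Then
\begin{equation}\label{cl}
x(t+1)=\Phi x(t)+Be(t)+Dw(t).
\end{equation}
Since $\Phi$ preserves $\mathcal V$, we have $x(t)-\Phi^tx(0)\in\mathcal V$. By Theorem \ref{th2} and Lemma \ref{ric}, $L_\infty=K$ on $\mathcal V$. So under (\ref{ctl}),
\[
e(t)=(L(t)-L_\infty)x(t)+(L_\infty-K)\Phi^tx(0)+\sigma_tv(t),
\]
and Theorem \ref{th1} gives $\sum_{t\le T}|e(t)|^2=o(T)$. In particular $|e(t)|^2=o(t)$. Also $|w(t)|^2=o(t)$ by (\ref{noise}). As $\Phi$ is stable, (\ref{cl}) yields $|x(t)|^2=o(t)$.

Write $x_+=x(t+1)$. Completing the square by means of the ARE gives
\begin{align}
x^\T Qx+u^\T Ru={}&x^\T X^*x-x_+^\T X^*x_++e^\T He\notag\\
&+2\varphi^\T\theta X^*Dw+w^\T D^\T X^*Dw .\label{sq}
\end{align}
Average over $1\le t\le T$. The first two terms telescope and contribute $o(1)$. The third contributes $o(1)$ by the bound on $e$, and the fourth by (\ref{mart}). The last tends to $\tr(D^\T X^*D)$ by (\ref{noise}).\hfill$\square$

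For Remark \ref{min}, take any control with $r(T)=O(T)$. Then (\ref{sq}) and the first part of (\ref{mart}) remain valid, and $|x(T+1)|^2/T\to0$ along a subsequence. If $H$ is positive definite, averaging (\ref{sq}) along that subsequence gives $J(u)\ge\tr(D^\T X^*D)$.

\section{Conclusions}\label{s5}
Under the noise conditions (\ref{noise}), a stabilizing Riccati solution is enough for an adaptive controller to match the cost of the Riccati feedback. The proof rests on regularizing directly into the set of models that have such a solution, and on working with the limiting error alone. As in \cite{LZ}, the results are asymptotic. We give no bound on the length of the search in (\ref{rule}).

\section*{Appendix: Proof of Proposition \ref{cex}}
\emph{The controller of \cite{LZ}.}
It uses (\ref{w1})--(\ref{w2}), with $1$ in place of $3$ in $r(t)$, and the estimate $\hat\theta(t)=\theta(t)-P^{1/2}(t)\beta(t)$. The $\eta_t$ are independent and uniform on the unit ball, in the spectral or the Frobenius norm. With $\beta(0)=0$ and a fixed $\gamma>1$,
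\[
\beta(t)=\begin{cases}\eta_t,&f_t(\eta_t)\ge\gamma f_t(\beta(t-1)),\\ \beta(t-1),&\text{otherwise},\end{cases}
\]
where $f_t(\beta)=Y(\theta(t)-P^{1/2}(t)\beta)$. We need $Y$ only when $n=2$ and $F$ has real eigenvalues $\lambda>1>|\mu|$. In that case the definition in \cite{LZ} reads
\begin{gather*}
Y=g(\lambda)^2g(-\mu)^2,\\
g(s)=\det\big([sI-F,G][sI-F,G]^\T\big).
\end{gather*}
The input is (\ref{ctl}) whenever $\hat\theta(t)\in\Theta$, and the other case will not arise on the event considered. We have corrected two evident misprints: $x(t)$ for $x(t+1)$ in the innovation, and $X(t)$ for $X^*(t)$ in the gain. The value $\sigma_0$, undefined in \cite{LZ}, may be any number in $[0,1]$.

\emph{The example.}
Let $b$ be large. In this appendix, constants in $O(\cdot)$ are absolute. Take $Q=0$, $R=1$ and
\begin{gather*}
A=\tfrac12I_2,\quad B=\begin{pmatrix}b\\0\end{pmatrix},\quad D=\begin{pmatrix}b^2\\0\end{pmatrix},\quad x(0)=\begin{pmatrix}\exp(b^5)\\0\end{pmatrix},\\
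\theta^\T(0)=\begin{pmatrix}1/2&0&b\\ b^{-2}&\sqrt b&b^{-1}\end{pmatrix}.
\end{gather*}
Then $X^*=0$, $x_2\equiv0$, and the initial pair is stabilizable. The estimate contains a false unstable mode near $\sqrt b$, in a direction that the state never visits. Perturbations from the unit ball cannot remove it.

Let $V_t$ be the squared norm of the first column of $P^{-1/2}(t)(\theta-\theta(t))$, so that $V_0=0$. Identity (\ref{V}) holds column by column, and (\ref{sum}) applies because $r(0)\ge3$. Hence
\[
V_t+3/b-b^4\sum_{s<t}(\omega_s-a(s))
\]
is a supermartingale that dominates $V_t$ and starts at $3/b$. Given $\eta$, the event $\sup_tV_t>1$ thus has probability at most $3/b$.

Let $\beta^\circ$ have $(3,2)$ entry $-1$ and all other entries zero. The event
\[
\mathcal E=\{\sup\nolimits_tV_t\le1,\ \|\eta_1-\beta^\circ\|\le1/b\}
\]
then has positive probability. We show by induction that, on $\mathcal E$, we have $\beta(t)=\eta_1$ for $t\ge1$, and $\hat\theta(t)\in\Theta$ with
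\begin{equation}\label{trap}
y_t:=-bL_1(t)\in[1/4,1]\quad\text{for all }t\ge0 .
\end{equation}
Here $L_1$ is the first entry of $L$.

\emph{Step 1: the gain.}
Suppose that $F$ has eigenvalues $\lambda>1>|\mu|$ with $\lambda\ne F_{11}$. Then $\ell=[F_{21}/(\lambda-F_{11}),1]^\T$ is a left eigenvector for $\lambda$. If $\ell^\T G\ne0$, substitution shows that $X=(\lambda^2-1)\ell\ell^\T/(\ell^\T G)^2$ solves the ARE, with $K=-(\lambda-\lambda^{-1})\ell^\T/(\ell^\T G)$. The closed-loop eigenvalues are $1/\lambda$ and $\mu$, so this solution is stabilizing. With $z=bF_{21}/G_2$ we get
\begin{equation}\label{gain}
-bK_1=\frac{(\lambda-\lambda^{-1})z}{\lambda-F_{11}+zG_1/b}.
\end{equation}
At $t=0$ we have $z=1$ and $\lambda=\sqrt b$, and (\ref{trap}) holds. Now let $t\ge1$, and assume the induction claims at all earlier times.

\emph{Step 2: the covariance.}
For $s<t$,
\[
x_1(s+1)=(\tfrac12-y_s)x_1(s)+b\sigma_sv(s)+b^2w(s).
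\]
Hence $|x_1(s+1)|+\frac12|x_1(s)|\ge b^2-b$, and
\begin{equation}\label{pair}
x_1^2(s)+x_1^2(s+1)\ge b^4/2 .
\end{equation}
The matrix $P^{-1}(t)$ is block diagonal, with entry $1$ for $x_2$ and a $2\times2$ block $S\ge I$ for $(x_1,u)$. The size of $x_1(0)$ gives $S_{11}\ge b^4$. Together with (\ref{pair}) and the monotonicity of $\omega_s$, it also gives $\sum_{s<t}\omega_s\le4b^{-4}S_{11}$.

Let $\bar y\in[1/4,1]$ be the average of the $y_s$, $s<t$, with weights $\omega_sx_1^2(s)$. Since $u(s)=-y_sx_1(s)/b+\sigma_sv(s)$, Cauchy--Schwarz yields
\[
S_{12}/S_{11}=-\bar y/b+O(b^{-2}),\qquad S_{22}/S_{11}=O(b^{-2}).
\]
For a $2\times2$ matrix, $S^{-1/2}$ is a positive multiple of $\operatorname{adj}S+\sqrt{\det S}\,I$. So, for some $c\in(0,1]$,
\begin{equation}\label{root}
S^{-1/2}=c\begin{pmatrix}O(b^{-1})&\bar y/b+O(b^{-2})\\O(b^{-1})&1\end{pmatrix}.
\end{equation}

\emph{Step 3: the selection.}
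Let $[F,G]^\T=\theta(t)-P^{1/2}(t)\beta$, with $\beta$ in the unit ball. The bound $V_t\le1$ and (\ref{root}) give
\[
F_{11}=\tfrac12+O(b^{-1}),\quad F_{12}=O(1),\quad G_1=b+O(1).
\]
Because $x_2\equiv0$, the second column of $\theta(t)$ equals that of $P(t)\theta(0)$. Therefore $F_{22}=\sqrt b+O(1)$ and
\begin{equation}\label{row}
\begin{pmatrix}F_{21}\\G_2\end{pmatrix}=S^{-1/2}\begin{pmatrix}-\beta_{12}+O(b^{-1})\\-\beta_{32}+O(b^{-1})\end{pmatrix}.
\end{equation}
In particular $F_{21}=O(c/b)$. The eigenvalues of $F$ are thus real, with $\lambda=\sqrt b+O(1)$ and $\mu=\frac12+O(b^{-1})$, and
\[
\ell^\T G=c\big(-\beta_{32}+O(b^{-1/2})\big).
\]
A row operation gives $g(\lambda)=(\ell^\T G)^2\big((\lambda-F_{11})^2+F_{12}^2\big)$. Summing the squares of the $2\times2$ minors gives $g(-\mu)=b^3(1+O(b^{-1/2}))$. Hence
\[
f_t(\beta)=c^4b^8\big(\beta_{32}^4+O(b^{-1/2})\big).
\]
The $(3,2)$ entry of $\eta_1$ is $-1+O(b^{-1})$. For $b$ large in terms of $\gamma$, it follows that $\eta_1$ is accepted if $t=1$, and is not replaced if $t>1$.

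\emph{Step 4: closing the induction.}
For $\beta=\eta_1$, we have $\ell^\T G\neq0$, and (\ref{root}) and (\ref{row}) give $z=\bar y+O(b^{-1})$. By (\ref{gain}),
\[
y_t=\bar y+\bar y(\tfrac12-\bar y)b^{-1/2}+O(b^{-1}).
\]
The sum of the first two terms is increasing in $\bar y\in[1/4,1]$, and so lies between $\frac14+\frac1{16}b^{-1/2}$ and $1-\frac12b^{-1/2}$. This proves (\ref{trap}) for large $b$.

Finally, on $\mathcal E$ we have $u^2(t)\ge x_1^2(t)/(32b^2)-\sigma_t^2$ for all $t$. By (\ref{pair}), the cost is at least $b^2/128$, whereas $\tr(D^\T X^*D)=0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{CG87} H. F. Chen and L. Guo, ``Optimal adaptive control and consistent parameter estimates for ARMAX model with quadratic cost,'' \emph{SIAM J. Control Optim.}, vol. 25, pp. 845--867, 1987.
\bibitem{Guo} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol. 41, pp. 79--89, 1996.
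\bibitem{DGP} T. E. Duncan, L. Guo and B. Pasik-Duncan, ``Adaptive continuous-time linear quadratic Gaussian control,'' \emph{IEEE Trans. Automat. Control}, vol. 44, pp. 1653--1662, 1999.
\bibitem{LZTL} N. Liu, C. Zhao, S. Tan and J. L\"u, ``Optimal adaptive control of linear stochastic systems with quadratic cost function,'' \emph{IEEE Trans. Automat. Control}, vol. 70, pp. 7024--7031, 2025.
\bibitem{LZ} N. Liu and C. Zhao, ``Adaptive linear quadratic optimal control for discrete-time stochastic systems,'' arXiv:2611.15823, 2026.
\bibitem{LG} N. Liu and L. Guo, ``Stochastic adaptive linear quadratic differential games,'' \emph{IEEE Trans. Automat. Control}, vol. 69, pp. 1066--1073, 2024.
\bibitem{Bercu} B. Bercu, ``Weighted estimation and tracking for ARMAX models,'' in \emph{Proc. 31st IEEE Conf. Decision and Control}, 1992, pp. 2740--2741.
\bibitem{Loz} R. Lozano and X.-H. Zhao, ``Adaptive pole placement without excitation probing signals,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 47--58, 1994.
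\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol. 6, pp. 87--91, 1985.
\bibitem{CG91} H. F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}. Boston: Birkh\"auser, 1991.
\bibitem{AFIJ} H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank, \emph{Matrix Riccati Equations in Control and Systems Theory}. Basel: Birkh\"auser, 2003.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. New York: Academic Press, 1971, pp. 233--257.
\bibitem{Chow} Y. S. Chow, ``Local convergence of martingales and the law of large numbers,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 552--558, 1965.
\end{thebibliography}

\end{document}
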